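# EXACT CONTROL OF SEMILINEAR HEAT EQUATIONS BY A TRAVELLING DELTA OF CONSTANT INTENSITY: SHARP LAWS FOR THE END OF THE PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation with a globally Lipschitz $C^1$ nonlinear term in a smooth bounded domain of $\mathbf R^m$, driven by a point source of unit intensity whose position is the only control. We determine how quickly the source can settle at an interior point $a$, as $s=T-t\to0$, if the temperature at time $T$ is to be differentiable at $a$. The critical distance from $a$ is asymptotic to $1.848\ldots\sqrt s$ for $m=1$. For $m=2$ its square is
$$4s\{\log\log(1/s)+2\log\log\log(1/s)+o(1)\}.$$
For $m\ge3$ it is asymptotic to the radius of a ball of volume $s/J$, where $J$ is the rise of temperature at $a$ due to the last instant of heating. All three laws are attained by continuous paths that steer the state exactly, at some time $T$, onto a given uncontrolled trajectory. This trajectory is assumed to start above the initial state and, unless the nonlinear term is nonincreasing, within an explicit $L^1$ distance of it.

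## 1. Introduction

Fattorini [FA] obtains the maximum principle for semilinear parabolic equations with suitably large target sets. He notes that point targets escape the method, and that the $L^1$ setting admits as a control term the "travelling delta" $u(t)\delta(x-\xi(t))$. We study point targets for this control term when the intensity cannot be adjusted:

$$y_t=\Delta y+f(t,x,y)+\delta(x-\xi(t)),\tag{1.1}$$

$$y(0)=y_0\in L^1(\Omega).\tag{1.2}$$

A source at rest leaves a singularity in the temperature. Since the source in (1.1) is never turned down, it can reach a smooth target only by moving enough to erase its own singularity. This leads to the following

**Terminal problem.** *Can a continuous path $\xi$ produce a smooth target exactly, for instance a uniform temperature? If so, how quickly can $\xi(t)$ approach its end point?*

For a natural class of targets we show that it can, and we find the critical rate, with its constant, in every dimension. In the plane the answer is a three-term law, sensitive to an additive constant after the third logarithm.

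Control by moving sources is a classical subject [BP]. When the intensity is a signed control, Khapalov [KH] obtained null controllability of one-dimensional semilinear equations by two moving points, and Castro and Zuazua [CZ] obtained approximate controllability in higher dimensions. Azmi, Kunisch and Rodrigues [AKR] stabilized parabolic equations with one moving actuator. For constant intensity, Jilavyan, Grigoryan and Khurshudyan [JGK] reduce exact control of a rod to infinitely many nonlinear equations for the path. They describe the exact solution of these equations as open and use heuristic solutions.

The singularity produced by a given path has been studied by Takahashi and Yanagida [TY], Kan and Takahashi [KT], and Fujii, Okada and Yanagida [FOY]. The closest result is [FOY, Corollary 1.4], for the linear equation in $\mathbf R^m$, $m\ge3$. If $|\xi(t)-\xi(T)|$ is comparable to $(T-t)^\alpha$, $0<\alpha\le1/2$, then the averages of $y(T)$ over small balls about $\xi(T)$ are bounded exactly when $\alpha\le1/m$. Thus the exponent $1/m$ is theirs, and our lower bound for $m\ge3$ is their mass argument with the constant retained. What is new here is the pair of laws for $m=1,2$, and the construction in all dimensions of paths that hit a prescribed target exactly at the critical rate.

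## 2. The terminal laws

Let $\Omega\subset\mathbf R^m$ be a bounded connected open set of class $C^\infty$, with closure $K$. The boundary condition is homogeneous Dirichlet or Neumann. We write $S(t)$ for the heat semigroup, $\|\cdot\|$ for the $L^1$ or total variation norm, $B_r$ for the open ball of radius $r$ about $0$, and $\omega_m=|B_1|$. The hypotheses on $f$ are:

(a) $f(t,x,y)$ is measurable in $(t,x)\in[0,\infty)\times\Omega$ and $C^1$ in $y$, and $f(t,x,0)$ is bounded.

(b) $-L\le\partial_yf\le L_+$, where $0\le L_+\le L$.

A *path* is a measurable $\Omega$-valued function. A *relaxed control* is a weakly measurable family $\mu(t)$ of probability measures on $K$, used in place of $\delta(x-\xi(t))$. A *free trajectory* is a solution without source. Solutions are defined by the variation of constants formula. They exist globally, are unique, and are continuous in $L^1(\Omega)$.

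Put $\ell(s)=\log\log(1/s)+2\log\log\log(1/s)$. The *terminal index* of a path at $(T,a)$ is

$$\rho=\limsup_{s\to0+}\begin{cases}|\xi(T-s)-a|/\sqrt s&(m=1),\\[2pt] |\xi(T-s)-a|^2/(4s)-\ell(s)&(m=2),\\[2pt] \omega_m|\xi(T-s)-a|^m/s&(m\ge3).\end{cases}\tag{2.1}$$

Let $D(r)=e^{-r^2}\int_0^re^{t^2}dt$ be Dawson's function, and let

$$\psi(r)=e^{r^2}D'(r)=e^{r^2}-2r\int_0^re^{t^2}dt.\tag{2.2}$$

The function $\psi$ is even, $\psi(0)=1$ and $\psi''=-2e^{r^2}$. Hence it has exactly one positive zero, which we denote by $c_*/2$. Numerically, $c_*=1.848\ldots$

For $t<T$, let $y^t$ be the solution obtained by switching off the source at time $t$. By comparison, $y^t(T)$ increases with $t$ and does not exceed $y(T)$. If $y(T)$ is continuous at $a$, we may therefore define

$$J=\lim_{t\to T-}\{y(T,a)-y^t(T,a)\},\qquad 0\le J\le y(T,a)-y^0(T,a).\tag{2.3}$$

Pointwise statements about $y(T)$ refer to a suitable representative.

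**Theorem 2.1** *Let $\xi$ be any path, and assume that $y(T)$ is differentiable at $a\in\Omega$. Then, with $1/0=\infty$,*

$$\rho\ge c_*\quad(m=1),\qquad\rho\ge0\quad(m=2),\qquad\rho\ge1/J\quad(m\ge3).\tag{2.4}$$

**Theorem 2.2** *Let $z$ be a free trajectory whose initial value $z_0\in L^1(\Omega)$ satisfies*

$$z_0\ge y_0,\qquad z_0\ne y_0,\qquad L_+\|z_0-y_0\|<1.\tag{2.5}$$

*For every $a\in\Omega$ there exist $T>0$ and a path, continuous in $[0,T]$ and $C^\infty$ in $[0,T)$, such that $\xi(T)=a$, $y(T)=z(T)$, and equality holds in (2.4). If $m\ge3$, $J$ can be made equal to any sufficiently small positive number.*

For $m\le2$ the least index is thus independent of the domain, the boundary condition, the nonlinear term and the data. If $f$ is nonincreasing in $y$ we may take $L_+=0$, and no smallness is required.

**Corollary 2.3** *Let $f=0$ and $y_0=0$, with the Neumann condition. For every $T>0$ and $a\in\Omega$ there is a path as in Theorem 2.2 with $y(T)\equiv\theta=T/|\Omega|$. If $m\ge3$, the infimum $\rho_T$ of the indices of all paths producing this state satisfies $\theta\rho_T\ge1$, and $\theta\rho_T\to1$ as $T\to0$.*

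We use three standard facts.

(S1) The kernel $G(t,x,\xi)$ of $S(t)$ is continuous in $(0,\infty)\times K\times K$ and positive for $x,\xi\in\Omega$. The semigroup is contractive in $L^1$ and $L^\infty$, and $\|S(t)\mu\|_{L^p}\le Ct^{-(m/2)(1-1/p)}\|\mu\|$ for $t\le1$. If $G_0$ is the Gauss kernel, $G(t,x,\xi)-G_0(t,x-\xi)$ has bounded $x$-derivatives of each order for $t\le1$ and $x,\xi$ in a compact subset of $\Omega$.

(S2) If $-L\le c(t,x)\le L_+$, the solution operator of $w_t=\Delta w+cw$ lies between $e^{-L(t-t')}S(t-t')$ and $e^{L_+(t-t')}S(t-t')$. This applies to differences of solutions of the semilinear equation.

(S3) If $g(t)$ is bounded in $L^p(\Omega)$, $p>m$, then $\int_{t'}^{t''}S(t''-t)g(t)dt\in C^1(\Omega)$. In particular, free trajectories belong to $C^1(\Omega)$ after their initial time.

From now on we take $a=0$.

## 3. The lower bounds

We prove Theorem 2.1. We may assume $\rho<\infty$, so that $\gamma(s)=\xi(T-s)\to0$.

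For $m\le2$, (S1) and (S2) show that $y(t)$ is bounded in $L^4(\Omega)$ for $T/2\le t\le T$. Apply the variation of constants formula in $[T-\tau,T]$, with $\tau$ small. By (S1) and (S3), $y(T)$ differs near $0$ by a $C^1$ function from

$$Y(x)=\int_0^\tau G_0(s,x-\gamma(s))\,ds.$$

Thus $Y\in L^1(\mathbf R^m)$ is differentiable at $0$.

**The case $m=1$.** Suppose that $|\gamma(s)|\le c\sqrt s$ for $s\le\tau$, with $c<c_*$. Set

$$q(s,x)=\frac1{2\pi}\int_{\mathbf R}|k|e^{-sk^2+ikx}dk=\frac1{2\pi s}D'\Big(\frac x{2\sqrt s}\Big).$$

This function is even in $x$, has integral zero, and satisfies $|q(s,x)|\le C/(s+x^2)$. Since $Y$ is bounded and $Y(x)+Y(-x)-2Y(0)=o(|x|)$, we have

$$\int q(\varepsilon,x)Y(x)\,dx=o(\log(1/\varepsilon))\qquad(\varepsilon\to0).$$

The same integral equals $\int_0^\tau q(s+\varepsilon,\gamma(s))ds$. As $D'$ has a positive minimum in $[-c/2,c/2]$, this is at least a positive constant times $\int_0^\tau ds/(s+\varepsilon)$, a contradiction.

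**The case $m=2$.** We prove a stronger statement.

**Lemma 3.1** *Let $\zeta(s)=|\gamma(s)|^2/(4s)$. Then, as $\varepsilon\to0$,*

$$Q(\varepsilon):=\int_0^\varepsilon e^{-\zeta(s)}\frac{ds}s\le\frac{1+o(1)}{\log\log(1/\varepsilon)}.\tag{3.1}$$

*Proof.* Write $u=s/\varepsilon$ and $h=u/(1+u)$. Differentiability of $Y$ gives

$$\int_0^\tau he^{-h\zeta(s)}\frac{ds}s=4\pi\int G_0(\varepsilon,x)Y(x)dx=4\pi Y(0)+O(\sqrt\varepsilon).\tag{3.2}$$

By Fatou's lemma, $I:=Q(\tau)\le4\pi Y(0)<\infty$. For $u>1$,

$$he^{-h\zeta}-e^{-\zeta}\le(1-h)\zeta e^{-\zeta/2}\le2u^{-1}e^{-\zeta/4}.$$

Define $H(u,\zeta)=he^{-h\zeta}$ for $u\le1$, and $H(u,\zeta)=2u^{-1}e^{-\zeta/4}$ for $u>1$. Subtracting $\int_\varepsilon^\tau e^{-\zeta}ds/s$ from (3.2), we obtain

$$Q(\varepsilon)\le C\sqrt\varepsilon+\int_0^\tau H(s/\varepsilon,\zeta(s))\frac{ds}s.\tag{3.3}$$

The function $H$ decreases in $\zeta$, and

$$\int_0^\infty H(u,Z)\frac{du}u=\int_0^{1/2}\frac{e^{-hZ}}{1-h}dh+2e^{-Z/4}.$$

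This quantity is less than $3$ for $Z=0$, and equals $Z^{-1}+O(Z^{-2})$ as $Z\to\infty$.

The set $X=\{s\le\tau:\zeta(s)<Z\}$ has measure at most $Ie^Z$ with respect to $ds/s$. In (3.3) we replace $\zeta(s)$ by $0$ in $X$ and by $Z$ elsewhere. Now write (3.3) for $\varepsilon'\in[\varepsilon,\sqrt\varepsilon]$ and average with respect to $d\varepsilon'/\varepsilon'$. The total measure is $\sigma/2$, where $\sigma=\log(1/\varepsilon)$. Since $Q$ is increasing, Fubini's theorem gives

$$Q(\varepsilon)\le C\varepsilon^{1/4}+Z^{-1}+O(Z^{-2})+6Ie^Z/\sigma.$$

The choice $Z=\log\sigma-2\log\log\sigma$ yields (3.1). ∎

If $\zeta(s)\le\ell(s)+c$ for small $s$, direct integration gives $Q(\varepsilon)\ge e^{-c}/\log\log(1/\varepsilon)$. Hence $c\ge0$, and so $\rho\ge0$.

**The case $m\ge3$.** Fix $\rho'>\rho$, $\kappa>1$ and $t<T$. For small $s$ define $r$ by $\omega_mr^m=\rho's$, so that $|\gamma(s')|\le r$ for $s'\le s$. Take a smooth function $0\le\chi\le1$, equal to $1$ in $B_r$ and supported in $B_{\kappa r}$, with $|\Delta\chi|\le C_\kappa r^{-2}$. Then $(S(s')\chi)(\gamma(s'))\ge1-C_\kappa sr^{-2}$, and $sr^{-2}\to0$. By (S2),

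$$s(1-o(1))\le\int\chi\,\{y(T)-y^t(T)\}\,dx\le\kappa^m\rho's\,\{y(T,0)-y^t(T,0)+o(1)\}.$$

Divide by $s$ and let $s\to0$. Then let $t\to T$, $\kappa\to1$ and $\rho'\to\rho$. We get $\rho J\ge1$, which completes the proof of Theorem 2.1. ∎

## 4. Construction of funnels

Let $z$ be a free trajectory. Under a relaxed control, the deficit $v=z-y$ satisfies

$$v_t=\Delta v+N(v)-\mu(t),\tag{4.1}$$

where $N(v)=f(t,x,z)-f(t,x,z-v)$. Thus $N(0)=0$, and $N$ has Lipschitz constant $L$. Our plan is to confine the deficit to a shrinking ball.

A *funnel* is a locally Lipschitz function $U(s,x)\ge0$ in $(0,\tau]\times\mathbf R^m$, $\tau<1$, with the following properties, where $n(s)=\int U(s,x)dx$.

(F1) $U(s,x)>0$ exactly in a ball $B_{r(s)}$, with $r(s)>0$, $\overline B_{r(\tau)}\subset\Omega$ and $r(0+)=n(0+)=0$.

(F2) $U_s\ge U$ and $U_s+\Delta U\ge(L+1)U$ as distributions.

(F3) $n'+Ln\le1-s$ almost everywhere.

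In particular, $r$ is nondecreasing and $n(s)\le s$.

**Lemma 4.1** *For each sufficiently small $\tau$ there is a Lipschitz function $W\ge0$, compactly supported in $\Omega$ and with $\Delta W$ bounded below, such that the following holds. For every sufficiently small $\eta>0$ there is a funnel with $U(\tau)=\eta W$ and, as $s\to0$,*

$$\begin{aligned}&n(s)=s+O(s^2),&&r(s)/\sqrt s\to c_*&&(m=1),\\&n(s)=s+O(s^2),&&r(s)^2/(4s)-\ell(s)\to0&&(m=2),\\&n(s)/s\to\eta\omega_m,&&r(s)=s^{1/m},\quad\max U(s)\to\eta&&(m\ge3).\end{aligned}\tag{4.2}$$

*For $m\ge3$, moreover, $\max W\to1$ as $\tau\to0$.*

The funnel for $m=1$ is a perturbation of the self-similar extinction profile of the flame problem in [CV]. The one for $m=2$ is a barrier in the tradition of Petrovskii [P], subject to an additional condition on its mass.

*Proof.* Write $\sigma=\log(1/s)$ and $A=L+1$. For $m\le2$ we first construct a function $V$, positive exactly in $B_{r(s)}$, such that for small $s$

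$$V_s\ge0,\qquad V_s+\Delta V\ge0,\qquad1-\frac{sM'}M\ge\frac1{\sigma\log\sigma\log\log\sigma},\tag{4.3}$$

where $M=\int V\,dx$. In both cases $V$ will be continuous, and smooth up to the boundary of its support. The singular part of $\Delta V$ is then nonnegative, so it suffices to check the differential inequalities where $V>0$.

*The function $V$ for $m=1$.* Let $b=s(1+1/\sigma)$, so that $b'=1+\sigma^{-1}+\sigma^{-2}$. Choose $k>0$ with $k'/k=1/(2b)$, and put

$$V=k(s)\max(\psi(q),0),\qquad q=x/(2\sqrt b).$$

Then $r=c_*\sqrt b$. Since $q\psi'(q)\le0$, we have $V_s\ge0$. The identity $\psi''=2q\psi'-2\psi$ gives

$$V_s+V_{xx}=\frac k{2b}(1-b')\,q\psi'(q)\ge0.$$

Finally, $M$ is a constant times $k\sqrt b$, so $1-sM'/M=(\sigma-1)/(2\sigma(\sigma+1))$. This proves (4.3).

*The function $V$ for $m=2$.* Put

$$\varepsilon=\frac1{\log\log\sigma},\qquad\phi=\ell(s)+5\varepsilon,\qquad\zeta=\frac{|x|^2}{4s},\qquad F(\zeta)=\int_0^\zeta\frac{e^t-1}t\,dt,$$

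$$E=\frac{F(\zeta)}{F(\phi)},\qquad\Theta=(1-E)(1-\varepsilon E),\qquad\lambda=\frac{1+2\varepsilon}{F(\phi)}.$$

Choose $k>0$ with $sk'/k=\lambda$. Let $V=k\Theta$ for $\zeta<\phi$, and $V=0$ elsewhere. Thus $r^2=4s\phi$.

A dot will denote $d/d\sigma=-s\,d/ds$. Set $g=\dot\phi F'(\phi)/F(\phi)$. Each of $F'(\phi)$, $F(\phi)$ and $\int_0^\phi F$ equals $e^\phi\phi^{-1}(1+O(1/\phi))$. Consequently,

$$\lambda=\frac{1-3\varepsilon+o(\varepsilon)}{\sigma\log\sigma},\qquad\frac{\dot\phi}\phi=\frac{1+o(\varepsilon)}{\sigma\log\sigma},\qquad g\int_0^\phi E\,d\zeta=\dot\phi\,(1+o(\varepsilon)).\tag{4.4}$$

The quantities $\lambda$, $g$ and $-\dot\varepsilon$ are positive and $O(1/\sigma)$. Since $(\zeta F')'=\zeta F'+1$,

$$sE_s=-\zeta E_\zeta+gE,\qquad s\Delta E=\zeta E_\zeta+\frac1{F(\phi)},\qquad s|\nabla E|^2=\zeta E_\zeta^2.$$

Convexity of $F$ gives $\zeta E_\zeta\ge E$. Also $\zeta E_\zeta^2\ge c_0E^2$ for an absolute constant $c_0>0$, because $\zeta F'^2/F^2$ is positive and tends to infinity at both $0$ and $\infty$. For $0\le E\le1$ we have $\Theta\ge1-2E$ and $1-\varepsilon\le-\Theta_E\le1+\varepsilon$. Hence, for small $s$,

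$$\frac{sV_s}k=\lambda\Theta-\Theta_E(\zeta E_\zeta-gE)+\dot\varepsilon E(1-E)\ge\{(1-\varepsilon)(1-g)+\dot\varepsilon\}E\ge0,$$

and

$$\begin{aligned}\frac{s(V_s+\Delta V)}k&=\lambda\Theta+\Theta_E\Big(\frac1{F(\phi)}+gE\Big)+\dot\varepsilon E(1-E)+2\varepsilon\zeta E_\zeta^2\\&\ge\frac\varepsilon{F(\phi)}-\frac{CE}\sigma+2c_0\varepsilon E^2\ \ge\ \frac\varepsilon{F(\phi)}-\frac{C^2}{8c_0\varepsilon\sigma^2}.\end{aligned}$$

The last expression is positive for small $s$, since $F(\phi)\sim\sigma\log\sigma$.

The mass is $M=4\pi skR$, where $R=\int_0^\phi\Theta\,d\zeta\le\phi$. As $\Theta$ vanishes at $\zeta=\phi$,

$$\dot R=\int_0^\phi\{-\Theta_EgE-\dot\varepsilon E(1-E)\}d\zeta\ge(1-\varepsilon)g\int_0^\phi E\,d\zeta.$$

By (4.4),

$$1-\frac{sM'}M=\frac{\dot R}R-\lambda\ge\frac{2\varepsilon+o(\varepsilon)}{\sigma\log\sigma},$$

and (4.3) follows.

*The funnel for $m\le2$.* The expression $1-sM'/M$ is the $\sigma$-derivative of $\log(M/s)$. Therefore (4.3) implies $M/s\to\infty$. Take $\tau$ so small that $A\tau\le1/2$ and $1-sM'/M\ge3As$ in $(0,\tau]$. Define

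$$U=\kappa(s)V,\qquad\kappa(s)=\min\{\eta e^{As},\ (s-As^2)/M(s)\}.$$

Both branches satisfy $\kappa'\ge A\kappa$, which gives (F2). On the first branch,

$$n'+Ln=n(A+L+M'/M)\le n/s\le1-As.$$

On the second, $n'+Ln\le1-2As+Ls$. This proves (F3). The second branch is active near $0$, which gives (4.2). For small $\eta$ the first is active at $\tau$, and we take $W=e^{A\tau}V(\tau)$.

*The funnel for $m\ge3$.* Let $\Gamma(q)$ be a nondecreasing $C^{1,1}$ function, equal to $0$ for $q\le0$, to $q^2$ for $0\le q\le1/2$, and to $1$ for $q\ge1$. Then $\Gamma''-\Gamma'\ge-C_0\Gamma$ for some $C_0>0$. Put

$$U=\eta k(s)\Gamma(q),\qquad q=(s^{1/m}-|x|)s^{-2/5},\qquad k(s)=\exp(5C_0s^{1/5}+As).$$

Since $1/m<2/5$, for small $s$ and $0\le q\le1$ we have $q_s>0$ and $(m-1)/|x|\le s^{-2/5}$. Thus $U_s\ge(C_0s^{-4/5}+A)U$ and $\Delta U\ge-C_0s^{-4/5}U$, proving (F2). Finally,

$$n(s)=\eta\omega_ms\,k(s)\int_0^1(1-qs^{2/5-1/m})^m\,\Gamma'(q)\,dq.$$

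It follows that $n'+Ln\le C\eta$, so (F3) holds for small $\eta$. The remaining assertions are immediate. ∎

## 5. Relaxed controls along a funnel

We show that the deficit can enter a funnel, descend it, and return to it exactly after a small perturbation. All controls must have mass exactly one at almost every time.

**Lemma 5.1** *Suppose that $v(t')\ge0$, $v(t')\ne0$ and $L_+\|v(t')\|<1$. Let $W$ be as in Lemma 4.1. For every sufficiently small $\eta>0$, a relaxed control steers (4.1) from $v(t')$ to $\eta W$ in finite time.*

*Proof.* First use the feedback $\mu=v/\|v\|$, which is locally Lipschitz in $L^1\setminus\{0\}$. By (S2), $v$ remains nonnegative, and for $t_1<t_2$

$$\|v(t_2)\|\le\|v(t_1)\|\exp\int_{t_1}^{t_2}\big(L_+-\|v(t)\|^{-1}\big)dt.$$

The upper right derivative of $\|v\|$ is therefore at most $L_+\|v\|-1$. We can thus stop at a time $t_0>t'$ with $0<\|v(t_0)\|\le1/(4L+4)$.

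Let $\Phi(t)=e^{-L(t-t_0)}S(t-t_0)v(t_0)$. By (S1) and (S2), $\Phi\ge c_1>0$ in $[t_0,t_0+1]\times\operatorname{supp}W$. Take $\eta$ with $\eta W\le c_1/2$. The function $v=\alpha(t)\Phi+(1-\alpha(t))\eta W$ solves (4.1) with

$$\mu=-\alpha'(\Phi-\eta W)+\alpha L\Phi+(1-\alpha)\eta\Delta W+N(v).$$

This measure has mass one if $\alpha$ solves the Lipschitz differential equation

$$-\alpha'\int(\Phi-\eta W)dx=1-\int\{\alpha L\Phi+N(v)\}dx,\qquad\alpha(t_0)=1.$$

While $0\le\alpha\le1$ we have $0\le v\le\Phi$, so the right side is at least $1/2$ and $-\alpha'\ge2$. Hence $\alpha$ reaches zero before $t_0+1$. Moreover,

$$\mu\ge\Phi-\eta W+(1-\alpha)\eta(\Delta W-LW),$$

which is nonnegative for small $\eta$. ∎

**Lemma 5.2** *Let $Z(s,x)\ge0$ be Lipschitz in $[s'',s']\times\mathbf R^m$ and vanish outside a closed ball $\overline B\subset\Omega$. Put $\nu(s)=\int Z\,dx$, and assume that*

$$Z_s\ge0,\qquad Z_s+\Delta Z\ge LZ,\qquad0<c\le\nu'\le1-L\nu.$$

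*From any initial time, a relaxed control supported in $\overline B$ steers $Z(s')$ to $Z(s'')$ in a time between*

$$\frac{\nu(s')-\nu(s'')}{1+L\nu(s')}\qquad\text{and}\qquad s'-s''.$$

*The trajectory has the form $Z(s(t))$, and $\mu\ge Z_s+\Delta Z-LZ$ along it.*

*Proof.* Since $\nu$ is bi-Lipschitz, we can define $s(t)$, starting at $s'$, by

$$\frac d{dt}\nu(s(t))=-1+\int N(Z(s(t)))dx.$$

Then $s(t)$ is Lipschitz and $-ds/dt\ge(1-L\nu)/\nu'\ge1$. Also $-d\nu/dt\le1+L\nu(s')$. These inequalities give the bounds on the time. The compactly supported function $Z(s(t))$ solves (4.1) with

$$\mu=-\frac{ds}{dt}Z_s+\Delta Z+N(Z)\ge Z_s+\Delta Z-LZ\ge0.$$

For almost every $t$ this is a nonnegative distribution, hence a measure. Its mass is one by the definition of $s(t)$. ∎

For the return to the funnel we need the following null controllability theorem ([FI, Chapter I]; for the Neumann condition see also [FGGP]). *Given a ball $B'\subset\Omega$, a time interval and a bound $L$, there is a constant $C$ with this property: if $|c(t,x)|\le L$, every initial value $e\in L^2(\Omega)$ of $w_t=\Delta w+cw+h$ can be steered to zero in that interval by a control supported in $B'$ with $\|h\|_{L^2}\le C\|e\|_{L^2}$.* We obtain bounded controls from it by a known cutoff device; see [BGP].

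**Lemma 5.3** *Let $P(t,x,w)$ be measurable, $C^1$ in $w$, with $P(t,x,0)=0$ and $|P_w|\le L$. Let $B\subset\Omega$ be a ball and let $t'<t''$. There is $C$ such that every $e\in L^1(\Omega)$ can be steered to zero in $[t',t'']$ by*

$$w_t=\Delta w+P(w)+h,$$

*with $h$ supported in $B$ and $\|h\|_{L^\infty}\le C\|e\|$.*

*Proof.* Fix $t'<t_1<t_2<t_3<t''$ and a ball $B'$ with closure in $B$. The uncontrolled solution $w_0$ is bounded by $C\|e\|$ in $[t_1,t'']$.

Write $P(w)=c(w)w$, with $c$ continuous in $w$ and $|c|\le L$. To $\bar w\in L^2((t_2,t_3)\times\Omega)$ assign the set of solutions with potential $c(\bar w)$ that go from $w_0(t_2)$ to zero under controls satisfying the support condition and bound of the quoted theorem. These sets are nonempty and convex. They lie in a fixed compact set by the energy estimate, and the map has closed graph. Kakutani's theorem gives a solution $w_1$ of the semilinear equation, controlled from $B'$. We extend it by $w_0$ before $t_2$ and by zero after $t_3$. Its $L^2$ norm in $(t_1,t'')\times\Omega$ is at most $C\|e\|$.

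Take $\chi\in C_c^\infty(B)$ equal to $1$ near $\overline{B'}$, and a smooth $\vartheta(t)$ equal to $1$ before $t_2$ and to $0$ after $t_3$. Then $w=(1-\chi)w_1+\chi\vartheta w_0$ goes from $e$ to zero with control

$$h=(1-\chi)P(w_1)+\chi\vartheta P(w_0)-P(w)+\chi\vartheta'w_0+(2\nabla\chi\cdot\nabla+\Delta\chi)(w_1-\vartheta w_0).$$

This vanishes outside $[t_2,t_3]\times\operatorname{supp}\chi$. Inside that set it involves $w_1$ only at a positive distance from $B'$. Interior estimates for $|w_t-\Delta w|\le L|w|$ therefore bound every term by $C\|e\|$. ∎

**Lemma 5.4** *Let $U$ be a funnel, $0<s''<s'\le\tau$, $t'\ge0$ and $\varepsilon>0$. There is $\delta>0$ such that, if $\|v(t')-U(s')\|\le\delta$, a relaxed control supported in $\overline B_{r(s')}$ steers $v(t')$ exactly to $U(s'')$ in a time between*

$$\frac{n(s')-n(s'')}{1+Ls'}-\varepsilon\qquad\text{and}\qquad s'-s''.$$

*Proof.* Let $\bar s=(s'+s'')/2$ and $B=B_{r(s'')/2}$. Then $U\ge c_2>0$ in $[s'',s']\times B$. Fix $\beta\in C_c^\infty(B)$ with $\int\beta=1$.

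Lemma 5.2 gives a trajectory $\bar v$ from $U(s')$ to $U(\bar s)$ in an interval $[t',\bar t\,]$, with control $\bar\mu\ge c_2$ in $B$. Apply Lemma 5.3 in this interval, with $e=v(t')-U(s')$ and $P(w)=N(\bar v+w)-N(\bar v)$, to obtain $w$ and $h$. The function $v=\bar v+w+\alpha(t)\beta$ solves (4.1) with

$$\mu=\bar\mu-h-\alpha'\beta+\alpha\Delta\beta+N(\bar v+w+\alpha\beta)-N(\bar v+w).$$

We restore unit mass by choosing

$$\alpha'=\int\{N(\bar v+w+\alpha\beta)-N(\bar v+w)-h\}dx,\qquad\alpha(t')=0.$$

Gronwall's inequality gives $|\alpha|+|\alpha'|\le C\delta$. Thus $\mu-\bar\mu$ is a function supported in $B$ and bounded by $C\delta$. For small $\delta$, $\mu$ is a relaxed control, and it leads to $U(\bar s)+\alpha(\bar t\,)\beta$.

To remove the last term, put

$$Z(s)=U(s)+\alpha(\bar t\,)\,\frac{s-s''}{\bar s-s''}\,\beta\qquad(s''\le s\le\bar s).$$

By (F2), each of $U$, $U_s$ and $U_s+\Delta U-LU$ is at least $c_2$ in $B$. By (F2) and (F3), $n(s'')\le n'\le1-Ln-s''$. Hence $Z$ satisfies the hypotheses of Lemma 5.2 for small $\delta$, and that lemma takes us to $Z(s'')=U(s'')$. The bounds on the time follow by adding the two durations and using $n(s)\le s$ and $|\alpha(\bar t\,)|\le C\delta$. ∎

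## 6. The point target

We now replace relaxed controls by paths. The first step is the classical chattering approximation, used for moving actuators in [AKR].

**Lemma 6.1** *Let $O$ be $\Omega$ or a ball $B_r\subset\Omega$, and let $\mu$ be a relaxed control in $[t',t'']$ supported in $\overline O$. For a fixed initial state, the final state under $\mu$ is an $L^1$ limit of final states under $C^\infty$ paths in $O$ that equal $0$ near $t'$ and $t''$.*

*Proof.* By Gronwall's inequality it suffices to make

$$\Psi(t)=\int_{t'}^tS(t-u)(\delta_{\xi(u)}-\mu(u))\,du$$

uniformly small in $L^1$. The part with $t-u\le\kappa$ has norm at most $2\kappa$. The map $(u,\xi)\mapsto S(u)\delta_\xi$ is uniformly continuous from $[\kappa,t''-t']\times K$ into $L^1$.

Partition $\overline O$ into finitely many Borel sets $X_i$ of small diameter, and choose $\xi_i\in O$ close to $X_i$. Divide $[t',t'']$ into short intervals. In each interval $I$, let the path stay at $\xi_i$ for a time $\int_I\mu(u)(X_i)du$. By uniform continuity, the rest of $\Psi$ tends uniformly to zero as the partitions are refined.

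Since $O$ is open and connected, we can make this path smooth, and equal to $0$ near the ends, by changing it on a set of arbitrarily small measure. This changes $\Psi$ by at most twice that measure. ∎

The error made in one time interval will be removed in the next. The use of infinitely many intervals is in the spirit of [LR], but no estimate of the cost of the corrections is needed.

**Theorem 6.2** *Let $U$ be a funnel from Lemma 4.1, and suppose that a relaxed control steers $v(0)=z_0-y_0$ to $U(\tau)$ at a time $t_1>0$. Then there exist $T$ and a path, continuous in $[0,T]$ and $C^\infty$ in $[0,T)$, with $\xi(T)=0$, $y(T)=z(T)$ and equality in (2.4). For $m\ge3$, $J=\eta$.*

*Proof.* Let $s_1=\tau$ and $s_{j+1}=s_j-s_j^2$, so that $s_j\downarrow0$. Put $t_0=0$, $O_0=\Omega$, and $O_j=B_{r(s_j)}$ for $j\ge1$.

Suppose the path has been defined up to $t_j$, and that a relaxed control in $[t_j,t_{j+1}]$, supported in $\overline O_j$, steers the actual deficit $v(t_j)$ to $U(s_{j+1})$. This holds for $j=0$. Let $\delta$ be given by Lemma 5.4 for

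$$t'=t_{j+1},\qquad s'=s_{j+1},\qquad s''=s_{j+2},\qquad\varepsilon=s_{j+1}^3.$$

By Lemma 6.1 we can continue the path in $O_j$ up to $t_{j+1}$ so that

$$\|v(t_{j+1})-U(s_{j+1})\|\le\min(\delta,s_{j+1}^m).\tag{6.1}$$

Lemma 5.4 now supplies $t_{j+2}$ and the next relaxed control, and the induction continues.

For $j\ge1$ we have

$$\frac{n(s_j)-n(s_{j+1})}{1+Ls_j}-s_j^3\le t_{j+1}-t_j\le s_j^2.$$

Since $\sum_{i\ge j}s_i^2=s_j$, the times $t_j$ increase to a finite limit $T$. Summing the inequalities, we find that for $t_j\le t\le t_{j+1}$,

$$n(s_j)-(L+2)s_j^2\le T-t\le s_j,\qquad|\xi(t)|\le r(s_j).\tag{6.2}$$

The path is smooth in $[0,T)$ and becomes continuous in $[0,T]$ when we set $\xi(T)=0$. By (6.1), $\|v(t_j)\|\le n(s_j)+s_j^m\to0$. Hence $y(T)=z(T)$. This state belongs to $C^1(\Omega)$ by (S3), so Theorem 2.1 applies. It remains to prove the opposite inequalities.

For $m\le2$, (4.2) and (6.2) give $T-t=s_j(1+O(s_j))$. Thus $\rho\le c_*$ when $m=1$. When $m=2$, since $s\ell(s)\to0$ and $\ell$ is decreasing,

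$$\frac{|\xi(t)|^2}{4(T-t)}\le\ell(s_j)+o(1)\le\ell(T-t)+o(1),$$

so $\rho\le0$.

For $m\ge3$, (4.2) and (6.2) give $\rho\le1/\eta$, and $T-t_j\ge cs_j$ for large $j$ with some $c>0$. By (S1), (S2) and (6.1),

$$z(T,0)-y^{t_j}(T,0)\le e^{Ls_j}\big\{\max U(s_j)+C(T-t_j)^{-m/2}s_j^m\big\}\longrightarrow\eta.$$

Hence $J\le\eta$. Together with Theorem 2.1 this gives $1/J\le\rho\le1/\eta\le1/J$. ∎

*Proof of Theorem 2.2.* Fix $\tau$ and $W$ as in Lemma 4.1. By (2.5) and Lemma 5.1, the hypothesis of Theorem 6.2 holds for all sufficiently small $\eta$. ∎

*Proof of Corollary 2.3.* Apply Theorem 2.2 with $z\equiv\theta$. Since $\int y(t)dx=t$, the final time is necessarily $\theta|\Omega|=T$.

Let $m\ge3$. Every path producing the state $\theta$ has $J\le\theta$ by (2.3), so $\theta\rho_T\ge1$. Given $0<\varepsilon<1$, fix $\tau$ with $\max W\le1+\varepsilon$, and put $\eta=(1-\varepsilon)\theta$. Join $\theta$ to $\eta W$ linearly in the time $t_1=\int(\theta-\eta W)dx\le T$. The corresponding control in (4.1) is

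$$\mu=\frac{\theta-\eta W}{t_1}+\frac t{t_1}\eta\Delta W\ge\frac{\varepsilon^2}{|\Omega|}-C_\varepsilon\theta.$$

It has mass one and is nonnegative for small $T$. For such $T$, Lemma 4.1 and Theorem 6.2 give a path with $\theta\rho=1/(1-\varepsilon)$. ∎

## 7. Final remarks

The constant $1$ in (2.5) cannot be increased. For $f=L_+y$ and the Neumann condition, $\frac d{dt}\int v\,dx=L_+\int v\,dx-1$. The deficit therefore never vanishes if $L_+\int v(0)dx\ge1$.

The construction also bears on the time optimal problem. Let $f=0$, with the Neumann condition and any $y_0\in L^1(\Omega)$. Suppose a relaxed control produces a constant temperature $\theta_1$ at time $T_1$, and let $T>T_1$. Take $z\equiv\theta_1+(T-T_1)/|\Omega|$, apply Lemma 5.1 from time $T_1$, and then apply Theorem 6.2. The resulting continuous path produces a constant temperature, and the mass balance shows that it does so at time $T$. The infimum of the times needed to make the temperature uniform is thus the same for continuous paths as for all relaxed controls.

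By Theorem 2.1, a path that ends at an interior point and leaves a differentiable temperature cannot be Hölder continuous with exponent greater than $\min(1/2,1/m)$. In the plane, the exponent $1/2$ is excluded as well. Our construction controls the distance to the end point but gives no estimate of the speed for $t<T$. We do not know the best modulus of continuity in the whole interval $[0,T]$.

## References

[AKR] B. AZMI, K. KUNISCH and S. S. RODRIGUES, Stabilization of nonautonomous parabolic equations by a single moving actuator, arXiv:2011.13546 (2020)

[BGP] O. BODART, M. GONZÁLEZ-BURGOS and R. PÉREZ-GARCÍA, Existence of insensitizing controls for a semilinear heat equation with a superlinear nonlinearity, Comm. Partial Differential Equations 29 (2004) 1017–1050

[BP] A. G. BUTKOVSKIY and L. M. PUSTYL'NIKOV, **Mobile Control of Distributed Parameter Systems,** Ellis Horwood, Chichester (1987)

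[CV] L. A. CAFFARELLI and J. L. VÁZQUEZ, A free-boundary problem for the heat equation arising in flame propagation, Trans. Amer. Math. Soc. 347 (1995) 411–441

[CZ] C. CASTRO and E. ZUAZUA, Unique continuation and control for the heat equation from an oscillating lower dimensional manifold, SIAM J. Control Optim. 43 (2005) 1400–1434

[FA] H. O. FATTORINI, Optimal control problems for distributed parameter systems governed by semilinear parabolic equations in $L^1$ and $L^\infty$ spaces, Springer Lecture Notes in Control and Information Sciences vol. 149 (1991) 68–80

[FGGP] E. FERNÁNDEZ-CARA, M. GONZÁLEZ-BURGOS, S. GUERRERO and J.-P. PUEL, Null controllability of the heat equation with boundary Fourier conditions: the linear case, ESAIM Control Optim. Calc. Var. 12 (2006) 442–465

[FI] A. V. FURSIKOV and O. YU. IMANUVILOV, **Controllability of Evolution Equations,** Lecture Notes Series 34, Seoul National University (1996)

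[FOY] M. FUJII, I. OKADA and E. YANAGIDA, Isolated singularities in the heat equation behaving like fractional Brownian motions, arXiv:2012.04453 (2020)

[JGK] S. H. JILAVYAN, E. R. GRIGORYAN and A. ZH. KHURSHUDYAN, Heating control of a finite rod with a mobile source, Archives of Control Sciences 31 (2021) 417–430

[KH] A. KHAPALOV, Mobile point controls versus locally distributed ones for the controllability of the semilinear parabolic equation, SIAM J. Control Optim. 40 (2001) 231–252

[KT] T. KAN and J. TAKAHASHI, On the profile of solutions with time-dependent singularities for the heat equation, Kodai Math. J. 37 (2014) 568–585

[LR] G. LEBEAU and L. ROBBIANO, Contrôle exact de l'équation de la chaleur, Comm. Partial Differential Equations 20 (1995) 335–356

[P] I. PETROVSKII, Zur ersten Randwertaufgabe der Wärmeleitungsgleichung, Compositio Math. 1 (1935) 383–419

[TY] J. TAKAHASHI and E. YANAGIDA, Time-dependent singularities in the heat equation, Commun. Pure Appl. Anal. 14 (2015) 969–979
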